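# Decentralized Personalized Federated Learning: Lower Bounds and a Near-Optimal Algorithm for Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study personalized federated learning with a Laplacian penalty when each link carries one model vector per round in each direction. The known communication bound for this problem is spectral, and its optimality was established only on a path. We determine, up to polylogarithmic factors, the worst-case number of rounds on every connected graph as a function of the penalty strength. The answer is governed by a routing parameter of the graph. Our algorithm makes an optimal number of gradient calls and can use polynomially fewer rounds than the spectral bound. Our lower bound shows that personalization can be harder than consensus by a factor of nearly $\sqrt n$ on the same $n$-device network.

## 1. Introduction

In classical distributed learning, $n$ devices with losses $f_1,\dots,f_n$ train one shared model:

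$$\min_{x\in\mathbb R^d}\ \sum_{v=1}^n f_v(x).\tag{1}$$

With heterogeneous data, a shared model may serve some devices poorly. Personalized Federated Learning (PFL) gives each device its own model and penalizes disagreement between neighbors:

$$\min_{\mathbf x=[x_1,\dots,x_n]\in\mathbb R^{nd}}F(\mathbf x)=\underbrace{\sum_{v=1}^n f_v(x_v)}_{f(\mathbf x)}+\underbrace{\frac\lambda2\langle\mathbf x,\mathbf W\mathbf x\rangle}_{g(\mathbf x)}.\tag{2}$$

The matrix $\mathbf W$ is supported on the communication graph, and $\lambda>0$ sets the personalization mode. Suppose the losses are $L$-smooth and $\mu$-strongly convex, and put $\kappa=L/\mu$. Let the positive eigenvalues of $\lambda\mathbf W$ lie in $[\Lambda/\chi,\Lambda]$. Sadiev et al. [19] solve (2) in

$$\widetilde{\mathcal O}\left(\min\left\{\sqrt{\Lambda/\mu},\ \sqrt{\kappa\chi}\right\}\right)\tag{3}$$

communication rounds, and they prove a matching lower bound on a path. We ask how many rounds are needed when the graph is given.

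### 1.1. Brief literature review

**Personalized learning.** Hanzely et al. [12] give optimal bounds for the centralized penalty. The closest work to ours is [19]. Both of its upper bounds contain a second logarithm of the accuracy, which comes from an inner solver.

**Consensus optimization.** The lower bounds in [2, 12, 19, 20] split Nesterov's chain function [17] between two groups of devices and count how often information travels between them. On a graph of diameter $D$, this gives at most order $D\sqrt\kappa\log(1/\varepsilon)$. For (1), a spanning tree attains that number [20]. Tyurin [21] studies bandwidth limits for stochastic optimization of a shared model.

**Distributed graph algorithms.** Our graph parameter is a length-restricted version of the shortcut quality of Ghaffari and Haeupler [9] and Haeupler, Wajc and Zuzic [11]. One Laplacian system can be solved in $n^{o(1)}(\sqrt n+D)$ rounds, and $\widetilde\Omega(\sqrt n+D)$ rounds are needed in the worst case [7]. Anagnostides et al. [1] refine both bounds to shortcut quality. These solvers can precondition (2) with an $n^{o(1)}$ overhead. Their lower bounds, however, charge the routing cost only once, with no factor $\sqrt\kappa\log(1/\varepsilon)$.

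### 1.2. Our contribution

Let

$$S=1+\sqrt{\min\{\Lambda,L\}/\mu},$$

and let $\rho(r)\le\min\{r,D+\sqrt n\}$ be the routing parameter of Definition 1.

**Lower bounds.** On every graph, we show that the routing cost must be paid about $S\log(1/\varepsilon)$ times. A message may mix information from many chains, so counting nonzero coordinates is not enough. We bound the degree of a determinant of residuals instead.

**Near-optimal algorithm.** We match this bound up to polylogarithmic factors, using $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ gradient calls per device.

| | Sadiev et al. [19] | This paper |
|---|---|---|
| local | $\widetilde{\mathcal O}(\sqrt\kappa\log^2\frac1\varepsilon)$ | $\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$ |
| comm, upper | $\widetilde{\mathcal O}(S\,r_\chi\log^2\frac1\varepsilon)$ | $\widetilde{\mathcal O}(S\,\rho(r_\chi)\log\frac1\varepsilon)$ |
| comm, lower | $\Omega(S\,r_\chi\log\frac1\varepsilon)$ on a path | $\widetilde\Omega(S\,\rho(r_\infty)\log\frac1\varepsilon)$ on every graph |

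Table 1: Summary, with $r_\chi=\lceil\sqrt{\min\{\Lambda/L,\chi\}}\rceil$ and $r_\infty=\lceil\sqrt{\Lambda/L}\rceil$.

As in [11], optimality means that the graph is fixed while the edge weights and losses are worst-case. The lower bound prescribes $\Lambda$ but not $\chi$. Our algorithm requires a weighted Laplacian, whereas [19] also permits positive off-diagonal entries. Its coefficients and routes are computed in advance, without access to the losses. Neither bound charges for this computation.

## 2. Main results

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $n\ge2$ vertices and diameter $D$. We call $\mathbf x$ an *$\varepsilon$-solution* if $F(\mathbf x)-F^*\le\varepsilon(F(0)-F^*)$. Measuring relative squared distance instead changes $\varepsilon$ by at most a factor $(L+\Lambda)/\mu$. All implied constants are absolute.

**Assumption 1** *Each $f_v$ is $L$-smooth and $\mu$-strongly convex.*

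**Assumption 2** *$\mathbf W=\hat W\otimes I_d$, where $\hat W$ is a Laplacian of $\mathcal G$ with positive edge weights and $\lambda\lambda_{\max}(\hat W)\le\Lambda$.*

**Definition 1** *For an integer $r\ge1$, an $r$-family is a nonempty set of vertex-disjoint paths of $\mathcal G$, each with between $1$ and $r$ edges. Let $\rho(r)$ be the least integer with the following property. For every $r$-family, the two ends of each path can be joined by a route in $\mathcal G$ so that each route has at most $\rho(r)$ edges and each edge lies on at most $\rho(r)$ routes.*

The function $\rho$ is nondecreasing and does not depend on the weights.

**Proposition 2** *Every graph satisfies $\min\{r,D\}\le\rho(r)\le\min\{r,D+\sqrt n\}$. For infinitely many $n$ there is a graph with $D=\mathcal O(\log n)$ and $\rho(r)=\Omega(\min\{r,\sqrt n\}/\log n)$ for all $r$.*

### 2.1. Lower bounds

We first specify the class of algorithms.

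**Assumption 3** *Each device $v$ has a memory subspace $\mathcal M_v\subseteq\mathbb R^d$, initially $\{0\}$. A local step adds $\nabla f_v(y)$ to it, for some $y\in\mathcal M_v$. In a communication round, $v$ sends each neighbor one vector of $\mathcal M_v$, which is added to that neighbor's memory. The output satisfies $x_v\in\mathcal M_v$.*

**Remark 3** *The vectors may be chosen adaptively, randomly, or with full knowledge of the instance, and different neighbors may receive different vectors. The class contains the algorithm of [19]. The formal assumption of [19] also allows entire memories to be merged in one round. Remark 10 covers that model.*

**Theorem 4** *Let $\mathcal G$ be any connected graph, $\min\{\Lambda,L\}\ge10^5\mu$ and $0<\varepsilon\le2^{-26}$. There exist a dimension $d$, losses and weights satisfying Assumptions 1 and 2 such that every algorithm satisfying Assumption 3 needs*

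$$\Omega\left(\frac{S\,\rho(r_\infty)}{\log^3(2n)}\,\log\frac1\varepsilon\right)$$

*communication rounds to output an $\varepsilon$-solution, however many local steps it takes.*

**Corollary 5** *For infinitely many $n$ there is a graph of diameter $\mathcal O(\log n)$ on which, for the parameters of Theorem 4, problem (2) requires*

$$\widetilde\Omega\left(\min\left\{\sqrt{\Lambda/\mu},\ \sqrt{\kappa n}\right\}\log\frac1\varepsilon\right)$$

*rounds in the worst case. On the same graph, problem (1) is solved in $\mathcal O(\sqrt\kappa\log n\log\frac1\varepsilon)$ rounds.*

The first claim follows from Theorem 4 and Proposition 2. For the second, run Nesterov's method and sum the gradients over a breadth-first tree.

### 2.2. Near-optimal algorithm

For $\Lambda\le L$ we use accelerated gradient sliding [13]. For $\Lambda>L$, set

$$\sigma=\max\{L,\Lambda/\chi\},\qquad r=r_\chi=\left\lceil\sqrt{\Lambda/\sigma}\right\rceil,\qquad M=I+\lambda\hat W/\sigma.$$

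A *tree operator* is a matrix

$$Y=\frac12\sum_C\frac{\psi_C\psi_C^\top}{\psi_C^\top M\psi_C},\tag{4}$$

where $C$ ranges over vertex-disjoint rooted trees of $\mathcal G$ of depth at most $r$, and $\psi_C\ne0$ is supported on $C$. Appendix B constructs $K=\mathcal O(\log^5(2nr))$ such operators $Y_1,\dots,Y_K$. Matrices of size $n\times n$ act on $\mathbb R^{nd}$ through their Kronecker product with $I_d$.

**Algorithm 1:** Preconditioner Prec(b).

```
u = 0
for k = 1, 2, ..., K, K, ..., 2, 1 do
    u = u + Y_k (b - M u)
end
b_avg = average of the blocks of b, copied to all devices  // only if σ > L
Output: u/σ + (1/L - 1/σ) b_avg
```

**Algorithm 2:** Preconditioned accelerated method.

```
x_0 = y_0 = 0
for t = 0, ..., T-1 do
    x_{t+1} = y_t - Prec(∇F(y_t))
    y_{t+1} = x_{t+1} + (2√κ - 1)/(2√κ + 1) · (x_{t+1} - x_t)
end
Output: x_T
```

**Theorem 6** *Let Assumptions 1 and 2 hold, let the positive eigenvalues of $\lambda\hat W$ be at least $\Lambda/\chi$, and let $0<\varepsilon\le1/2$. The method above is deterministic, satisfies Assumption 3, and finds an $\varepsilon$-solution with*

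$$N^{comm}=\mathcal O\left(S\,\rho(r_\chi)\,\log^7(2nr_\chi)\,\log\frac1\varepsilon\right),\qquad N^{loc}=\mathcal O\left(\sqrt\kappa\,\log\frac1\varepsilon\right).$$

Since $r_\chi\le r_\infty$, Theorems 4 and 6 match on every graph, up to a polylogarithmic factor that does not depend on $\varepsilon$ or $\mu$. Proposition 2 also gives

$$N^{comm}=\widetilde{\mathcal O}\left(1+\min\left\{\sqrt{\Lambda/\mu},\ \sqrt{\kappa\chi},\ \sqrt\kappa\,(D+\sqrt n)\right\}\right).$$

The gain over (3) already occurs with unit weights. Take two cliques of size $n/2$ joined by one edge, so that $\chi\ge n^2/8$. At most one path of a family crosses the bridge, hence $\rho\le3$. For large $\lambda$, bound (3) is of order $n\sqrt\kappa$, while Theorem 6 gives $\widetilde{\mathcal O}(\sqrt\kappa)$.

## References

[1] I. Anagnostides, C. Lenzen, B. Haeupler, G. Zuzic, T. Gouleakis. Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts. arXiv:2109.05151.

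[2] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.

[3] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 1997.

[4] A. Brandt, J. Brannick, K. Kahl, I. Livshits. Bootstrap AMG. *SIAM J. Sci. Comput.*, 2011.

[5] P. D'Ambra, P. Vassilevski. Adaptive AMG with coarsening based on compatible weighted matching. *Comput. Vis. Sci.*, 2013.

[6] A. Das Sarma et al. Distributed verification and hardness of distributed approximation. *SIAM J. Comput.*, 2012.

[7] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, M. Ye. Minor sparsifiers and the distributed Laplacian paradigm. *FOCS*, 2021.

[8] I. Gessel, G. Viennot. Binomial determinants, paths, and hook length formulae. *Adv. Math.*, 1985.

[9] M. Ghaffari, B. Haeupler. Distributed algorithms for planar networks II: Low-congestion shortcuts, MST, and min-cut. *SODA*, 2016.

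[10] B. Haeupler, D. Wajc, G. Zuzic. Network coding gaps for completion times of multiple unicasts. *FOCS*, 2020.

[11] B. Haeupler, D. Wajc, G. Zuzic. Universally-optimal distributed algorithms for known topologies. *STOC*, 2021.

[12] F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. arXiv:2010.02372.

[13] G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. arXiv:1609.04905.

[14] J. R. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.

[15] F. T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 1994.

[16] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[17] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

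[18] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, J. Li. Undirected (1+ε)-shortest paths via minor-aggregates. *STOC*, 2022.

[19] A. Sadiev, E. Borodich, A. Beznosikov, D. Dvinskikh, A. Gasnikov. Decentralized personalized federated learning: Lower bounds and optimal algorithm for all personalization modes. Extended version with S. Chezhegov, R. Tappenden and M. Takáč: arXiv:2107.07190.

[20] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. arXiv:1702.08704.

[21] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.

## Appendix A. Proof of Theorem 4

We first find many disjoint paths that cross a common bottleneck, and then place a hard problem on each of them. Both Appendix A and Appendix B use the random partition of Miller, Peng and Xu. Put $H=16\ln(8n)$.

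**Lemma 7 (see [16])** *Consider a possibly disconnected graph on $n$ vertices with nonnegative edge lengths, and let $\tau>0$. There is a random partition into cells such that:*

1. *each cell is spanned by a rooted tree whose root paths have length at most $\tau$;*
2. *each vertex is padded with probability at least $3/4$, meaning that its cell contains all vertices within distance $\tau/H$ of it.*

**Proof** Draw independent exponential variables $\xi_u$ with mean $\tau/\ln(8n)$. Assign $v$ to the center $u$ that maximizes $\xi_u-\operatorname{dist}(u,v)$. Every vertex on a shortest path from $u$ to $v$ is then assigned to $u$, and $\operatorname{dist}(u,v)\le\xi_u$.

By memorylessness, the winning margin at $v$ exceeds $2\tau/H$ with probability at least $e^{-1/8}\ge7/8$. In that case $v$ is padded. Finally, condition on $\max_u\xi_u\le\tau$, an event of probability at least $7/8$. ■

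### A.1. Finding a bottleneck

Given *tolls* $c_e\ge0$, let $\operatorname{dist}_c$ be the distance in $\mathcal G$ with edge lengths $1+c_e$. Put $r=r_\infty$ and $a=1/64$. For $\delta>0$, a *$\delta$-bottleneck* consists of:

- an $r$-family $I_1,\dots,I_k$;
- tolls with $\sum_ec_e\le k$;
- sets $U,U'\subseteq\bigcup_jI_j$ with $\operatorname{dist}_c(U,U')\ge\delta$, each containing at least $a|I_j|$ vertices of every $I_j$.

This is a moving cut in the sense of [10, 11], with an added balance condition on each path. Steps 1 and 3 below parallel the construction there.

**Lemma 8** *Every connected graph has a $\delta$-bottleneck with $\delta=\Omega(\rho(r)/\log^3(2n))$.*

**Proof** *Step 1: distant ends.* For an $r$-family and tolls whose sum is at most the size of the family, consider the smallest $\operatorname{dist}_c$ between the two ends of a path. Let $\delta_0\ge1$ be the maximum of this quantity over all such families and tolls. We claim that $\rho(r)=\mathcal O(\delta_0\log 2n)$.

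Route the pairs of any $r$-family one at a time, with exponential costs as in [3]. Let $\Psi=\sum_e2^{\operatorname{load}(e)}$, where the load counts the routes chosen so far. When $k'$ pairs remain, put $c_e=k'2^{\operatorname{load}(e)}/\Psi$. Some remaining pair has a route of length at most $\delta_0$. This route has at most $\delta_0$ edges, and adding it multiplies $\Psi$ by at most $1+\delta_0/k'$. At the end $\Psi\le n^2e^{\delta_0(1+\ln n)}$, which proves the claim.

Fix a family of $k_0$ paths and tolls that attain $\delta_0$.

*Step 2: balance.* Let $\tau=\delta_0/(5\lceil\log_2n\rceil)$. Call a subpath *concentrated* if one of its vertices, its center, is within distance $\tau$ of at least three quarters of its vertices.

Suppose all subpaths of some path are concentrated. Fix one end, and repeatedly replace the current subpath $I$ by its $\lceil|I|/2\rceil$ vertices nearest that end along the path. Consecutive centers are within $2\tau$ of each other, because $3/4+3/8>1$. Doing this for both ends shows that they are within $4\tau\lceil\log_2n\rceil<\delta_0$ of each other, a contradiction.

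We may therefore replace each path by a subpath that is not concentrated. At least a quarter of its ordered vertex pairs are at distance greater than $\tau$.

*Step 3: two common sides.* Apply Lemma 7 with lengths $1+c_e$ and radius $\tau/2$. Color the cells red or blue by independent fair coins. Let $U$ and $U'$ be the padded red and padded blue vertices. Then $\operatorname{dist}_c(U,U')\ge\tau/(2H)$.

A pair at distance greater than $\tau$ lies in $U\times U'$ with probability at least $\frac12\cdot\frac14$. Hence $X_j=|U\cap I_j|\,|U'\cap I_j|/|I_j|^2$ has mean at least $1/32$, and $\Pr(X_j\ge1/64)\ge1/64$. In some outcome, at least $k_0/64$ paths have $X_j\ge1/64$.

Keep these paths, restrict $U$ and $U'$ to them, and divide all tolls by $64$. The result is a bottleneck with $\delta=\tau/(128H)$. ■

### A.2. From a bottleneck to a lower bound

Put $L'=\min\{\Lambda,L\}$. Theorem 4 follows from Lemma 8 and the next lemma.

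**Lemma 9** *Under the hypotheses of Theorem 4, a $\delta$-bottleneck yields an instance that requires at least $\frac{\delta}{1400}\sqrt{L'/\mu}\,\ln\frac1\varepsilon$ rounds.*

**Proof** Set

$$\beta=\frac{L'}{36},\qquad \eta=\sqrt{\frac{2\mu}{a\beta}}\le68\sqrt{\frac\mu{L'}}\le\frac14,\qquad q=e^{-\eta}.$$

In $\lambda\hat W$, give the edges of the paths weight $\Lambda/8$. Until Step 6, all other weights are zero and the models are infinite-dimensional.

A path $I$ of the family has $|I|^2\le(r+1)^2\le9\Lambda/L'$. Its weighted Laplacian therefore has spectral gap

$$\frac\Lambda2\sin^2\frac{\pi}{2|I|}\ge\frac{\Lambda}{2|I|^2}\ge2\beta.\tag{5}$$

Define involutions $\pi_v$ of $\mathbb Z$ as follows. For $v\in U$, swap $2s\leftrightarrow2s+1$ for all $s$. For $v\in U'$, swap $2s-1\leftrightarrow2s$ for all $s$. For other $v$, let $\pi_v$ be the identity.

*Step 1: a slowly decaying solution.* Fix a path $I$ and form a weighted graph on $I\times\mathbb Z$. Each level $I\times\{t\}$ is a copy of the weighted path. In addition, $(v,t)$ is joined to $(v,\pi_vt)$ with weight $\beta$ whenever $\pi_vt\ne t$. Let $\mathcal L$ be the Laplacian of this graph.

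On functions $\varphi_v(t)$ that are $2$-periodic in $t$, the map $\varphi\mapsto-q^{-t}\mathcal L(q^t\varphi)$ is an irreducible matrix with nonnegative off-diagonal entries. Its row sums are at most $\beta(e^\eta-1)\le\beta$. By the Perron–Frobenius theorem, there are $\varphi>0$ and a real $\nu\le\beta$ with

$$h_{v,t}=q^t\varphi_v(t),\qquad(\mathcal L+\nu)h=0,\qquad\sum_{v\in I}\left(\varphi_v(0)^2+\varphi_v(1)^2\right)=1.\tag{6}$$

We show that $\nu\ge\mu$. Divide the equation in (6) by $h$ and sum over $I\times\{0,1\}$. With $w_{xy}$ denoting the edge weights and sums taken over the edges of one period,

$$2|I|\nu=\sum_{xy}w_{xy}\left(\frac{h_x}{h_y}+\frac{h_y}{h_x}-2\right)\ge\sum_{xy}w_{xy}(\ln h_x-\ln h_y)^2.$$

Put $u_v=\ln h_{v,0}-\ln h_{v,1}$, with mean $\bar u$. Then $\ln h_{v,1}-\ln h_{v,2}=2\eta-u_v$. The edges within the two levels contribute at least half the path energy of $u$. By (5),

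$$\begin{aligned}2|I|\nu&\ge\beta\sum_{v\in I}(u_v-\bar u)^2+\beta\sum_{v\in U\cap I}u_v^2+\beta\sum_{v\in U'\cap I}(2\eta-u_v)^2\\&\ge\frac{a\beta|I|}2\left(\bar u^2+(2\eta-\bar u)^2\right)\ge a\beta\eta^2|I|.\end{aligned}$$

Thus $\nu\ge a\beta\eta^2/2=\mu$.

The reflection $t\mapsto1-t$ preserves $\mathcal L$. Put $\tilde h_{v,t}=h_{v,\max\{t,1-t\}}$ and $B=(\mathcal L+\nu)\tilde h$. The only possibly nonzero entries of $B$ are

$$B_{v,0}=B_{v,1}=\beta(h_{v,0}-h_{v,1}),\qquad v\in U\cap I.$$

Let $E=\langle B,\tilde h\rangle$. We have $\langle B,h\rangle-E=\beta\sum_{v\in U\cap I}(h_{v,0}-h_{v,1})^2\ge0$. Therefore

$$\langle B,h\rangle\ge E\ge\nu\|\tilde h\|^2\ge\frac{2\nu}{e^{4\eta}-1}\ge\frac{\nu}{4\eta}\ge\frac{a\beta\eta}8.\tag{7}$$

We add an index $j$ to these objects when $I=I_j$. The rate $q$ is the same for all paths.

*Step 2: the losses.* A model is a square-summable array $x(t,i)$, with $t\in\mathbb Z$ and $1\le i\le k$. Let $(\Pi_vx)(t,i)=x(\pi_vt,i)$. For $v\in I_j$, define

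$$f_v(x)=\frac{\nu_j}2\|x\|^2+\frac\beta4\|x-\Pi_vx\|^2-\langle b_v,x\rangle,\qquad b_v(t,i)=\mathbb 1_{\{i=j\}}\,E_j^{-1/2}B^j_{v,t}.$$

All other devices have $f_v(x)=\frac\mu2\|x\|^2$ and $b_v=0$. Every Hessian has spectrum in $[\mu,3\beta]\subseteq[\mu,L]$.

Call the resulting objective $F_0$. It separates into blocks $(j,i)$ with Hessians $\mathcal L_j+\nu_j$, plus the terms of the devices outside the paths. Its minimizer equals $E_j^{-1/2}\tilde h^j$ in block $(j,j)$ and vanishes elsewhere. Hence $F_0(0)-F_0^*=k/2$.

Since $\Pi_v^2=I$ and $\Pi_vb_v=b_v$, Assumption 3 gives

$$\mathcal M_v\subseteq\operatorname{span}\{b_v,\ y,\ \Pi_vy:\ y\text{ was received by }v\}.\tag{8}$$

The right side is invariant under $\nabla f_v$. After $T$ rounds, all its vectors are supported in $|t|\le T+1$.

*Step 3: the residual matrix.* Fix any run with $T$ rounds and output $\mathbf x$. Define a $k\times k$ matrix of Laurent polynomials by

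$$R_{ji}(z)=\sum_{t}z^t\sum_{v\in I_j}\varphi_v(t)\,[\nabla F_0(\mathbf x)]_v(t,i).$$

Evaluating at $z=q$ pairs the gradient with $h^j$. By (6) and the finite support of $\mathbf x$, only the linear terms of the losses survive. So $R(q)$ is diagonal with entries $-E_j^{-1/2}\langle B^j,h^j\rangle$, and (7) gives

$$|\det R(q)|^{2/k}\ge a\beta\eta/8.\tag{9}$$

Let $p(\theta)=\sinh\eta/(\cosh\eta-\cos\theta)$ be the Poisson kernel at $q$. Integrals below are over $[0,2\pi]$ with measure $d\theta/2\pi$, so $\int p=1$.

For finitely supported $\zeta$ on $I_j\times\mathbb Z$, equation (6) implies

$$\langle h\zeta,(\mathcal L_j+\nu_j)h\zeta\rangle=\sum_{xy}w_{xy}h_xh_y(\zeta_x-\zeta_y)^2.$$

Take $\zeta_{v,t}=q^{-t}\xi_t$, so that $h\zeta=\varphi\xi$, and write $\hat\xi(\theta)=\sum_t\xi_te^{\mathrm it\theta}$. Only edges between levels contribute. Since $\sum_v\varphi_v(0)\varphi_v(1)\le1/2$,

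$$\langle\varphi\xi,(\mathcal L_j+\nu_j)\varphi\xi\rangle\le\frac\beta{2q}\sum_t(q\xi_t-\xi_{t+1})^2=\beta\sinh\eta\int\frac{|\hat\xi|^2}{p}.$$

By continuity, this holds for all $\xi\in\ell_2(\mathbb Z)$. In block $(j,i)$, subtract $\varphi\xi$ from $\mathbf x$, where $\hat\xi=p\,R_{ji}(e^{\mathrm i\theta})/(\beta\sinh\eta)$. This $\xi$ is real. By Parseval's identity, $F_0$ decreases by at least $\int|R_{ji}|^2p/(2\beta\sinh\eta)$. Summing over the blocks and using $\sinh\eta\le2\eta$, we obtain

$$F_0(\mathbf x)-F_0^*\ge\frac1{4\beta\eta}\int\|R(e^{\mathrm i\theta})\|_{\mathrm F}^2\,p(\theta).\tag{10}$$

*Step 4: the degree of the determinant.* We claim that every exponent in $\det R(z)$ has absolute value at most

$$m=\lfloor2k+5kT/\delta\rfloor.\tag{11}$$

Represent a message $y$ by its two parity rows $y^s(z)=\sum_{t\equiv s\ (\mathrm{mod}\ 2)}y(t,\cdot)z^t$, for $s\in\{0,1\}$. Build an acyclic directed multigraph with the following nodes:

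- $k$ sources, carrying the unit rows of $\mathbb R^k$;
- two nodes for each message, carrying its parity rows;
- $k$ sinks, carrying the rows of $R$.

Fix an expansion (8) of each message sent by $v$. It expresses the message's rows through earlier nodes, by arcs of three kinds:

- The term $b_v$ gives an arc from a source to the node of parity $s$, whose weight is a real multiple of $z^s$.
- A term $y$ gives parity-preserving arcs with real weights.
- A term $\Pi_vy$ with $\pi_v\ne\mathrm{id}$ gives an arc from parity $s$ to parity $1-s$, whose weight is a real multiple of $z^{\pi_vs-s}$.

Each $[\nabla F_0(\mathbf x)]_v$ is a linear combination of vectors from the spans (8) of $v$ and its neighbors. The sinks can therefore be attached by arcs with weights of the same three kinds. Then $R_{ji}$ is the sum of the weights of all directed paths from source $i$ to sink $j$.

By the Lindström–Gessel–Viennot lemma [8], the determinant of such a matrix is a signed sum, over systems of $k$ vertex-disjoint source-to-sink paths, of the products of their weights. Fix one such system.

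Each directed path follows a walk in $\mathcal G$ with at most $T$ edges. An edge of $\mathcal G$ carries at most $2T$ messages, which give $4T$ nodes. By disjointness, the $k$ walks together traverse it at most $4T$ times. Their total length is thus at most $kT+4T\sum_ec_e\le5kT$. In total, they pass between $U$ and $U'$ at most $5kT/\delta$ times.

Along one directed path, the accumulated exponent $t$ starts in $\{0,1\}$ and has the parity of the current message node. At device $v$ it either stays fixed or becomes $\pi_vt$. Repeated use of the same involution moves $t$ by at most one in total. A path with $s$ passages between $U$ and $U'$ therefore ends with $|t|\le s+2$. Summing over the system proves (11).

*Step 5: the error bound.* By (11), $z^m\det R(z)$ is a polynomial, so the logarithm of its modulus is subharmonic. Apply this at $q$, then Jensen's inequality, then the AM–GM inequality for the squared singular values:

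$$q^{2m/k}|\det R(q)|^{2/k}\le\exp\left(\int p\,\ln|\det R|^{2/k}\right)\le\int p\,|\det R|^{2/k}\le\frac1k\int p\,\|R\|_{\mathrm F}^2.$$

Together with (9)–(11) and $\eta\le1/4$, this yields

$$\frac{F_0(\mathbf x)-F_0^*}{k/2}\ge\frac a{16}\,q^{2m/k}\ge2^{-12}e^{-10\eta T/\delta}.$$

Put $T_0=\frac{\delta}{20\eta}\ln\frac1\varepsilon$, which is at least the bound claimed in the lemma. If $T\le T_0$, the right side is at least $2^{-12}\sqrt\varepsilon\ge2\varepsilon$.

*Step 6: finite dimension and positive weights.* Restrict the losses to arrays supported in $|t|\le t_0$, where $t_0>T_0+3$. Give all remaining edges a weight $\omega\in(0,\Lambda/(2n)]$. Then $\lambda\lambda_{\max}(\hat W)\le\Lambda/2+n\omega\le\Lambda$, so Assumptions 1 and 2 hold.

The rules of Assumption 3 do not involve the weights, and a run of at most $T_0$ rounds never reaches the truncation. Step 5 therefore applies to its output. The new objective satisfies $F\ge F_0$ and $F(0)=0$. Truncating the minimizer of $F_0$ shows that $F^*\to F_0^*$ as $t_0\to\infty$ and $\omega\to0$. Choose $t_0$ and $\omega$ so that $F^*-F_0^*<\varepsilon k/2$. Every such run then has

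$$F(\mathbf x)-F^*>\varepsilon k/2\ge\varepsilon(F(0)-F^*).\qquad■$$

**Remark 10** *If all tolls vanish, Step 4 does not use the limit of one vector per link. A shortest path with $\min\{r,D\}$ edges, with its outer thirds as $U$ and $U'$, is such a bottleneck with $\delta=\min\{r,D\}/3$. Hence $\Omega(S\min\{r_\infty,D\}\log\frac1\varepsilon)$ rounds are needed on every graph even when entire memories can be merged. On a path with $r_\chi$ edges, the instance has condition number $\mathcal O(\chi)$, and we recover the order of the lower bound of [19].*

## Appendix B. Proof of Theorem 6

### B.1. Constructing the tree operators

Let $\Lambda>L$ and use the notation of Section 2.2. Let $w_e$ be the edge weights of $M-I$. Since $\|M-I\|\le r^2$, all weighted degrees are at most $r^2$. Put $N=2nr^2$. For $n\times n$ matrices, write $\langle Z,\Phi\rangle_M=\operatorname{tr}(Z^\top M\Phi)$. In terms of the rows $\Phi_v$,

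$$\|\Phi\|_M^2=\sum_v\|\Phi_v\|^2+\sum_{uv\in\mathcal E}w_{uv}\|\Phi_u-\Phi_v\|^2.$$

We fit each operator to the error left by its predecessors, as in adaptive multigrid [4, 5]. The analysis uses partitions of unity built from random partitions [14] and a sum over scales like the one used for transshipment [18].

**Lemma 11** *If $1/2\le\|\Phi\|_M^2\le N$, then some tree operator $Y$ satisfies*

$$\|(I-YM)\Phi\|_M^2\le\left(1-\Omega(\log^{-4}N)\right)\|\Phi\|_M^2.$$

**Proof** *Step 1: weights.* For a random partition from Lemma 7, put

$$\gamma(v)=\min\left\{1,\ \frac H\tau\operatorname{dist}(v,\mathcal V\setminus\operatorname{cell}(v))\right\},\qquad\alpha(v)=\frac{\gamma(v)}{\mathbb E\gamma(v)}.$$

We have $\mathbb E\gamma(v)\ge3/4$, and both $\gamma$ and $\mathbb E\gamma$ are $(H/\tau)$-Lipschitz. Thus $\mathbb E\alpha(v)=1$ and $0\le\alpha\le4/3$. For an edge $uv$ of length $\ell$,

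$$|\alpha(u)-\alpha(v)|\le4H\ell/\tau,\qquad\text{and}\quad\alpha(u),\alpha(v)\le4H\ell/\tau\ \text{ if }uv\text{ is cut}.\tag{12}$$

*Step 2: splitting $\Phi$ over scales.* Give the edge $uv$ length $\ell_{uv}=\|\Phi_u-\Phi_v\|$. Let $\tau_s=2^s/(8\sqrt N)$ and $J=\lceil\log_2(8N)\rceil$. For $s=0,\dots,J$, draw independent partitions of radius $\tau_s$, with weights $\alpha_s$. Let $y_s(v)$ be a row of $\Phi$ of least norm in the cell of $v$, chosen once for each cell. For $s=J+1$, use the single cell $\mathcal V$, with $\alpha_{J+1}=1$ and $y_{J+1}=0$.

At every scale, $\|y_s(v)-\Phi_v\|\le2\tau_s$ and $\|y_s(v)\|\le\|\Phi_v\|$. So $z_s=y_s-y_{s+1}$ satisfies

$$\|z_s(v)\|\le\min\{6\tau_s,\ 2\|\Phi_v\|\}.\tag{13}$$

For each $s\le J$, delete the edges cut at scale $s$ or $s+1$. Partition the remaining graph by Lemma 7, with unit lengths and radius $r$, and call its weights $\alpha_s'$. The cells $C$ of this third partition are spanned by trees of depth at most $r$. On each of them, $z_s$ has a constant value $z_C$.

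Put $\psi_s=\alpha_s\alpha_{s+1}\alpha_s'$, and let $Z_s$ be the matrix with rows $\psi_s(v)z_s(v)$. Given the first two partitions, $\alpha'_s(v)$ has mean one. By independence, the following sum telescopes:

$$\sum_{s=0}^J\mathbb E\,\psi_s(v)z_s(v)=\sum_{s=0}^J\left(\mathbb E\,\alpha_s(v)y_s(v)-\mathbb E\,\alpha_{s+1}(v)y_{s+1}(v)\right)=\mathbb E\,\alpha_0(v)y_0(v).$$

The last vector is within $2\tau_0$ of $\Phi_v$. Since $\|M\|\le2r^2$,

$$\Big\|\sum_s\mathbb EZ_s-\Phi\Big\|_M\le2\tau_0\sqrt N=\frac14\le\frac12\|\Phi\|_M.$$

Consequently, for some $s$ and some outcome, which we now fix,

$$\langle Z_s,\Phi\rangle_M\ge\frac{\|\Phi\|_M^2}{2(J+1)}.\tag{14}$$

*Step 3: energy.* Let $\psi_C$ equal $\psi_s$ on $C$ and zero elsewhere. Discard the cells with $\psi_C=0$, and put $a_C=\psi_C^\top M\psi_C$ and $t_e=H(\ell_e/\tau_s+1/r)$.

If both ends of $e=uv$ lie in one cell, then (12) for the three factors gives $|\psi_s(u)-\psi_s(v)|\le22t_e$. Otherwise one of the three partitions cuts $e$, and $\psi_s(u),\psi_s(v)\le8t_e$. In both cases, by (13), the edge contributes at most

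$$484\,w_eH^2\left(6\ell_e+\frac2r\max\{\|\Phi_u\|,\|\Phi_v\|\}\right)^2$$

to $\sum_Ca_C\|z_C\|^2$. The identity part of $M$ contributes at most $36\sum_v\|\Phi_v\|^2$. Since weighted degrees are at most $r^2$,

$$\sum_Ca_C\|z_C\|^2=\mathcal O(H^2)\,\|\Phi\|_M^2.\tag{15}$$

*Step 4: progress.* Let $\Gamma=\sum_C\|\psi_C^\top M\Phi\|^2/a_C$. We have $\langle Z_s,\Phi\rangle_M=\sum_C\langle z_C,\psi_C^\top M\Phi\rangle$. The Cauchy–Schwarz inequality, (14) and (15) give $\Gamma=\Omega(\|\Phi\|_M^2/(JH)^2)$.

Define $Y$ by (4). Each edge meets at most two cells, so any real combination $u=\sum_C\xi_C\psi_C$ satisfies $u^\top Mu\le2\sum_C\xi_C^2a_C$. This implies $YMY\preceq Y$. Hence

$$\|(I-YM)\Phi\|_M^2\le\|\Phi\|_M^2-\operatorname{tr}(\Phi^\top MYM\Phi)=\|\Phi\|_M^2-\Gamma/2.\qquad■$$

Start from $\Phi=I$, for which $\|I\|_M^2\le N$, and apply Lemma 11 until $\|\Phi\|_M^2\le1/2$. This gives $K=\mathcal O(\log^5N)$ operators with

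$$\Phi=(I-Y_KM)\cdots(I-Y_1M),\qquad\Phi^\top M\Phi\preceq\tfrac12I\preceq\tfrac12M.$$

Each step of the loop in Algorithm 1 multiplies the error $M^{-1}b-u$ by $I-Y_kM$. The whole loop multiplies it by $M^{-1}\Phi^\top M\Phi$. So the loop returns $u=Pb$, where

$$P=M^{-1}-M^{-1}\Phi^\top M\Phi M^{-1},\qquad\tfrac12M^{-1}\preceq P\preceq M^{-1}.\tag{16}$$

### B.2. Applying a tree operator

We use the theorem of Leighton, Maggs and Rao [15]. Suppose packets have simple routes of at most $\rho$ edges, and each edge lies on at most $\rho$ routes. Then all packets can be delivered in $\mathcal O(\rho)$ rounds, with at most one packet per edge in each round. The reduction from trees to pairs below follows the idea in [11].

**Lemma 12** *A tree operator can be applied in $\mathcal O(\rho(r)\log^2N)$ rounds under Assumption 3.*

**Proof** It suffices to compute a weighted sum at the root of every tree and to send a multiple of it back to all vertices of that tree.

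Join each non-leaf vertex to a child with the largest subtree. This splits the trees into vertex-disjoint *heavy paths* of at most $r$ edges. Any root path contains at most $\log_2n$ other edges, called *light*. Group the heavy paths by the number of light edges above them, and process the groups from the deepest upward.

Number the vertices of each heavy path $0,1,\dots$ from the top. In step $i=0,\dots,\lfloor\log_2r\rfloor$, vertex $(2j+1)2^i$ sends its partial sum to vertex $2j\cdot2^i$, for all $j$. The subpaths between these pairs are vertex-disjoint, so they form an $r$-family. By Definition 1 and [15], the step takes $\mathcal O(\rho(r))$ rounds.

After these steps, the top vertices pass their sums across the light edges in one round. Reversing the schedule distributes the result. ■

### B.3. Convergence and cost

**Case 1: $\Lambda>L$.** Algorithm 1 applies the symmetric matrix

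$$Q=\frac P\sigma+\left(\frac1L-\frac1\sigma\right)\frac{\mathbf 1\mathbf 1^\top}n.$$

If $P$ were $M^{-1}$, this matrix would equal $1/L$ on $\mathbf 1$ and $1/(\sigma+t)$ on each eigenvector of $\lambda\hat W$ with eigenvalue $t>0$. Since $L\le\sigma\le L+t$, (16) gives

$$LI+\lambda\hat W\preceq Q^{-1}\preceq4(LI+\lambda\hat W)\preceq4\kappa(\mu I+\lambda\hat W).$$

Thus $\mathbf u\mapsto F(Q^{1/2}\mathbf u)$ is $1$-smooth and $1/(4\kappa)$-strongly convex. Algorithm 2 is Nesterov's constant-momentum method for this function, written in the original variables. By [17, Section 2.2],

$$F(\mathbf x_T)-F^*\le2\left(1-\frac1{2\sqrt\kappa}\right)^T(F(0)-F^*).$$

So $T=\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$ iterations suffice.

An iteration uses one gradient call per device, $\mathcal O(K)$ multiplications by $\hat W$, and $2K$ tree operators. By Lemma 12, these take $\mathcal O(\rho(r)\log^7N)$ rounds.

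If $\sigma>L$, the iteration also computes an average, in $2D$ rounds on a breadth-first tree. In this case $r=\lceil\sqrt\chi\rceil$. A rescaled Chebyshev polynomial of degree $\mathcal O(r\log2n)$ equals $1$ at zero and has modulus below $1/n$ on $[\Lambda/\chi,\Lambda]$. Its value at $\lambda\hat W$ differs from $\mathbf 1\mathbf 1^\top/n$ by less than $1/n$ in norm, so it has no zero entry. Hence $D=\mathcal O(r\log2n)$, and Proposition 2 gives

$$D=\mathcal O(\min\{r,D\}\log2n)=\mathcal O(\rho(r)\log2n).$$

The averaging cost is therefore absorbed, and both bounds follow.

**Case 2: $\Lambda\le L$.** Here $r_\chi=\rho(r_\chi)=1$. We use [13, Corollary 2.1]. Let $g$ and $f$ be convex with smoothness constants $L_g\le L$. Accelerated gradient sliding reaches absolute error $\varepsilon'$ for $f+g$ after $\mathcal O(1+\sqrt{L_g\|\mathbf x_0-\mathbf x^*\|^2/\varepsilon'})$ evaluations of $\nabla g$. Each of them is followed by $\lceil\sqrt{L/L_g}\rceil$ evaluations of $\nabla f$. In the unconstrained Euclidean setting, all its updates are linear combinations with preset coefficients.

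Take $L_g=\max\{\Lambda,\mu\}$. By strong convexity, halving the objective gap takes $\mathcal O(S)$ evaluations of $\nabla g$, each costing one round, and $\mathcal O(\sqrt\kappa)$ evaluations of $\nabla f$. Restarting $\lceil\log_2(1/\varepsilon)\rceil$ times completes the proof. ■

## Appendix C. Proof of Proposition 2

A shortest path with $\min\{r,D\}$ edges gives the lower bound. Routing every pair along its own path gives $\rho(r)\le r$. Fewer than $\sqrt n$ paths of a family have more than $\sqrt n$ edges. Rerouting only those along shortest paths gives $\rho(r)\le D+\sqrt n$.

For the last claim we use a graph from [6]. Let $k\ge2$ be a power of two. Take $k$ disjoint paths with $k$ vertices each, and a complete binary tree with $k$ leaves. Join the $i$-th leaf to the $i$-th vertex of every path. Then $n=k^2+2k-1$ and $D\le2\log_2k+2$.

Give the $i$-th leaf and the $i$-th vertex of each path position $i$. Give each internal tree vertex the mean position of the leaves below it. Let the toll of a tree edge be the absolute difference of the positions of its ends, and let all other tolls be zero. The tolls on each level of the tree sum to at most $k$, so $\sum_ec_e\le k\log_2k$.

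Consider the initial segments of the $k$ paths, each with $s=\min\{r,k-1\}$ edges. For any route between the ends of a segment, the number of edges plus the total toll is at least $s$. Summing over the $k$ routes from Definition 1 gives

$$ks\le k\rho(r)+\rho(r)\,k\log_2k.$$

Hence $\rho(r)\ge s/(1+\log_2k)$. ■
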